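# On the Popov–Belevitch–Hautus test and the noise gain of functional observers in dissipative systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Popov–Belevitch–Hautus (PBH) test concerns whether a target $z=Fx$ of a linear system can be estimated. We ask whether it also tells how well. Let $\kappa$ be the least constant with $|Fx|^2\le\kappa^2(|(\lambda I-A)x|^2+|Cx|^2)$ for all $x$ and all $\operatorname{Re}\lambda\ge0$. Let $\gamma$ be the optimal $H_\infty$ gain of a linear functional observer subject to unit-weight process and sensor noise. One always has $\kappa\le\gamma$, and we prove converses for dissipative systems ($A+A^{\mathsf T}\preceq0$). For the full state, $\gamma\le2\kappa$, and 2 is the best constant valid in all dimensions. For $r$ orthonormal targets among $n$ states, with the numerical range of $A$ in a sector of damping ratio $\zeta$, the worst-case value of $\gamma/\kappa$ is $\sqrt{\min\{n-r+1,\,1/\zeta\}}$ up to absolute constants. For stable systems that are not dissipative, the ratio is unbounded already for $n=3$.

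**Keywords:** functional observability; Hautus lemma; $H_\infty$ filtering; dissipative systems; duality.

## 1 Introduction

A functional observer estimates a target $z=Fx\in\mathbb R^r$ without having to recover the whole state $x\in\mathbb R^n$. Its existence is governed by functional observability and functional detectability (Fernando et al., 2010; Darouach and Fernando, 2023). These properties are often examined through the generalized PBH condition (Jennings et al., 2011)

$$
\operatorname{rank}\begin{bmatrix}\Psi(\lambda)\\F\end{bmatrix}=\operatorname{rank}\Psi(\lambda),\qquad \Psi(\lambda):=\begin{bmatrix}\lambda I-A\\C\end{bmatrix}.\tag{1}
$$

Montanari, Duan and Motter (2025) established the validity of this test under an assumption on the Jordan form, and they advocate tests of this kind for large networks. Fernando (2026) obtained a rank test for arbitrary Jordan forms by using powers of $\lambda I-A$.

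Rank tests answer yes or no, and a positive answer is of little use if every observer amplifies noise enormously. Condition (1), however, comes with a number. It says that $F=K_\lambda\Psi(\lambda)$ has a solution $K_\lambda$, and the least norm of a solution measures how narrowly the test is passed. Let $\kappa$ be the supremum of these least norms over the closed right half-plane. An observer is a solution that is also stable and rational in $\lambda$, so its noise gain is at least $\kappa$. How much larger can the optimal gain $\gamma$ be, and does the answer deteriorate with the size of the network?

For a given system, $\gamma$ can be computed from Riccati equations (Nagpal and Khargonekar, 1991), but this does not bound $\gamma/\kappa$ over a class of systems. The closest results known to us concern equality, and are stated for the dual control problem. Lidström and Rantzer (2015) obtained a formula that amounts to $\gamma=\kappa$ for $F=I$ and symmetric Hurwitz $A$. Bergeling et al. (2021) identified further systems for which a bound from a single frequency is attained. We know of no sharp comparison for systems with oscillatory or undamped modes.

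In this paper, we give such a comparison for dissipative systems. This class contains consensus dynamics on undirected and weight-balanced networks, as well as passive mechanical and electrical networks in energy coordinates. For the full state, the PBH test determines the optimal gain within a sharp factor of 2, whatever the dimension (Section 3). For targets, no such constant exists (Section 4). When $F$ has orthonormal rows, as when it selects nodes, the worst-case loss grows as the square root of the number of states that are *not* targets, until it is capped by the inverse square root of the damping ratio. Section 5 gives the dual statements for disturbance rejection.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and $L^2$ norms, and $\|\cdot\|_\infty$ for the $H_\infty$ norm. Consider

$$
\dot x=Ax+Bu+w,\qquad y=Cx+v,\qquad z=Fx,
$$

where the matrices are real, $F\neq0$, the input $u$ is known, and $w,v$ are unknown disturbances.

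**Definition 1.** The *PBH constant* $\kappa\in(0,\infty]$ of $(C,A;F)$ is the least constant such that

$$
|Fx|\le\kappa\,|\Psi(\lambda)x|\qquad\text{for all }x\in\mathbb C^n,\ \operatorname{Re}\lambda\ge0.\tag{2}
$$

**Definition 2.** An *observer* for $(C,A;F)$ is a proper, stable, real rational matrix $K=[X\ \ Y]$ with $K(s)\Psi(s)=F$. The *optimal gain* $\gamma$ is the infimum of $\|K\|_\infty$ over all observers, with $\inf\emptyset=\infty$.

The estimate is $\hat z=XBu+Yy$ and its error is $z-\hat z=Xw-Yv$, so $\|K\|_\infty$ is the energy gain from $(w,v)$ to the error. No restriction is placed on the order of the observer. By the maximum principle, $\kappa\le\gamma$. For $c>0$, replacing $(A,C)$ by $(cA,cC)$ divides both $\kappa$ and $\gamma$ by $c$.

**Definition 3.** The matrix $A$ has *damping ratio at least* $\zeta\in[0,1]$ if $\operatorname{Re}(x^*Ax)\le-\zeta|x^*Ax|$ for all $x\in\mathbb C^n$. It is *dissipative* if this holds with $\zeta=0$, that is, if $A+A^{\mathsf T}\preceq0$.

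For normal $A$, this is the usual lower bound on the damping ratios of the modes. A dissipative matrix satisfies $\|e^{At}\|\le1$ for $t\ge0$.

Let $\mathcal N$ be the part of the unobservable subspace associated with eigenvalues in $\operatorname{Re}\lambda\ge0$. Functional detectability means $F\mathcal N=0$. In that case, let the columns of $U$ be an orthonormal basis of $\mathcal N^\perp$, and define the *reduced triple* $(C_1,A_1;F_1)=(CU,U^{\mathsf T}AU;FU)$. Then $U^{\mathsf T}A=A_1U^{\mathsf T}$, $C=C_1U^{\mathsf T}$, $F=F_1U^{\mathsf T}$, and $(C_1,A_1)$ is detectable. An observer $[X\ \ Y]$ for the reduced triple gives an observer $[XU^{\mathsf T}\ \ Y]$ of the same norm for the original one.

**Lemma 1.** *The conditions $\kappa<\infty$, $F\mathcal N=0$ and $\gamma<\infty$ are equivalent.*

**Proof.** Let $\kappa<\infty$, and let $x$ be an unobservable generalized eigenvector for an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Apply (2) at $\lambda+t$ to the vector $((\lambda+t)I-A)^{-1}x$. This shows that the finite sum $\sum_jt^{-j-1}F(A-\lambda I)^jx$ stays bounded as $t\downarrow0$, so $Fx=0$. If $F\mathcal N=0$, a Luenberger observer for the reduced triple gives $\gamma<\infty$. Finally, $\kappa\le\gamma$. $\square$

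A *path* on an interval $\mathcal I$ is a function $x\in H^1(\mathcal I;\mathbb R^n)$. For a symmetric matrix $V$, its cost is

$$
\mathcal J_V(x;\mathcal I)=\int_{\mathcal I}\big(|\dot x-Ax|^2+x^{\mathsf T}Vx\big)\,dt .
$$

We omit the subscript when $V=C^{\mathsf T}C$, and write $\mathbb R_-=(-\infty,0]$ and $\mathbb R_+=[0,\infty)$. By (2) and Plancherel's theorem, every path on $\mathbb R$ satisfies

$$
\int_{\mathbb R}|Fx|^2dt\le\kappa^2\mathcal J(x;\mathbb R).\tag{3}
$$

To construct an observer, one needs the same inequality on a half-line.

We use one standard fact. If $V\succeq0$ and $(V^{1/2},A)$ is detectable, the filter equation $AP+PA^{\mathsf T}+I=PVP$ has a solution $P\succ0$. Its inverse $Q$ satisfies

$$
A^{\mathsf T}Q+QA+Q^2=V.\tag{4}
$$

**Lemma 2.**

1) *Suppose $\mathcal J_V(x;\mathbb R_-)\ge0$ for all paths with $x(0)=0$. Then $\inf\{\mathcal J_V(x;\mathbb R_-):x(0)=\xi\}=\xi^{\mathsf T}Q\xi$ for a symmetric $Q$ with $A^{\mathsf T}Q+QA+Q^2\preceq V$.*

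2) *Suppose $\kappa<\infty$ and every path on $\mathbb R_-$ satisfies*
$$
\int_{\mathbb R_-}|Fx|^2dt\le g^2\mathcal J(x;\mathbb R_-).\tag{5}
$$
*Then $\gamma\le g$. If $(C,A)$ is detectable, gains arbitrarily close to $g$ or smaller are achieved by observers of the form $F(sI-A+LC)^{-1}[I\ \ L]$.*

**Proof.** *Statement 1.* Appending a straight segment from $\xi$ to $0$ and shifting time bounds the infimum below, locally uniformly in $\xi$. The path $e^t\xi$ bounds it above. The infimum inherits the parallelogram law from $\mathcal J_V$, so it is a quadratic form. Now append the segment $\xi+t(A+Q)\xi$, $0\le t\le h$, and let $h\downarrow0$. This gives $2\xi^{\mathsf T}Q(A+Q)\xi\le|Q\xi|^2+\xi^{\mathsf T}V\xi$.

*Statement 2.* A path $x_1$ of the reduced triple with bounded support lifts to a path of the original triple with the same cost and target: solve $\dot x=Ax+U(\dot x_1-A_1x_1)$ from rest. By density, (5) passes to the reduced triple. We may therefore assume that $(C,A)$ is detectable.

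Statement 1 with $V=C^{\mathsf T}C-g^{-2}F^{\mathsf T}F$ gives a matrix $Q_0$, and $Q_0\succeq0$ by (5). Let $Q_1\succ0$ solve (4) with $V=C^{\mathsf T}C$. For $0<t<1$, convexity of $Q\mapsto Q^2$ shows that $Q=(1-t)Q_0+tQ_1\succ0$ satisfies

$$
A^{\mathsf T}Q+QA+Q^2+(1-t)g^{-2}F^{\mathsf T}F\preceq C^{\mathsf T}C .
$$

Put $L=Q^{-1}C^{\mathsf T}$ and $A_L=A-LC$. Then

$$
A_L^{\mathsf T}Q+QA_L\preceq-Q^2-C^{\mathsf T}C-(1-t)g^{-2}F^{\mathsf T}F,
$$

so $A_L$ is Hurwitz. If $i\omega x=A_Lx+w+Lv$, then

$$
0=2\operatorname{Re}\,x^*Q(A_Lx+w+Lv)\le|w|^2+|v|^2-(1-t)g^{-2}|Fx|^2 .
$$

Thus the observer $F(sI-A_L)^{-1}[I\ \ L]$ has norm at most $g/\sqrt{1-t}$. $\square$

**Lemma 3.** *Let $A$ be dissipative and Hurwitz, let $V\succeq0$, and let $Q\succ0$ solve (4).*

1) *If $\Pi_0$ is a spectral projector of $Q$, then $\|V^{1/2}Q^{-1}\Pi_0\|^2\le\operatorname{rank}\Pi_0$.*

2) *If $V\preceq\mu Q^2$ with $\mu>0$, then every path $x$ on $\mathbb R_-$ extends to a path on $\mathbb R$ with $\mathcal J_V(x;\mathbb R_+)\le\mu\,\mathcal J_V(x;\mathbb R_-)$.*

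**Proof.** For a unit eigenvector $\xi$ of $Q$ with eigenvalue $q$, equation (4) gives $|V^{1/2}Q^{-1}\xi|^2=1+2\xi^{\mathsf T}A\xi/q\le1$. Summing over an orthonormal eigenbasis of the range of $\Pi_0$ proves statement 1.

Along any path, with $w=\dot x-Ax$,

$$
\tfrac{d}{dt}\,x^{\mathsf T}Qx=|w|^2+x^{\mathsf T}Vx-|w-Qx|^2.\tag{6}
$$

Hence $x(0)^{\mathsf T}Qx(0)\le\mathcal J_V(x;\mathbb R_-)$. Continue the path with $w=-\mu Qx$. The right-hand side of (6) is then at most $-(\mu+1)|Qx|^2$, so the continuation decays exponentially. The cost accrues at a rate of at most $\mu(\mu+1)|Qx|^2$. Therefore $\mathcal J_V(x;\mathbb R_+)\le\mu\,x(0)^{\mathsf T}Qx(0)$. $\square$

The following family provides all of our lower bounds for dissipative systems.

**Example 1.** Let $m\ge1$ and $N=m+1$. Define the $N\times m$ matrices

$$
E_1=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad E_2=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad D=E_1-E_2,\qquad G=E_1+E_2 .
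$$

Put $R=(D^{\mathsf T}D)^{1/2}$, let $\mathbf 1$ be the vector of ones, and set

$$
A=R^{-1}D^{\mathsf T}GR^{-1},\qquad C=N^{-1/2}\mathbf 1^{\mathsf T}GR^{-1},\qquad O=\begin{bmatrix}R^{-1}D^{\mathsf T}\\-N^{-1/2}\mathbf 1^{\mathsf T}\end{bmatrix}.
$$

The matrix $A$ is skew-symmetric because $D^{\mathsf T}G=E_1^{\mathsf T}E_2-E_2^{\mathsf T}E_1$. The matrix $O$ is orthogonal because $\mathbf 1^{\mathsf T}D=0$. Moreover,

$$
\Psi(s)R=O(sD-G)=(s+1)\,O(\theta E_1-E_2),\qquad \theta:=\frac{s-1}{s+1}.\tag{7}
$$

The variable $\theta$ maps the right half-plane onto the unit disc. Since $A$ is skew-symmetric, $|(\lambda I-A)x|\ge|(i\operatorname{Im}\lambda\,I-A)x|$. For this single-output system it therefore suffices to check (2) on the imaginary axis, where $|\theta|=1$. $\triangle$

## 3 PBH bound for full-state estimation

We begin with $F=I_n$, for which $1/\kappa=\min_{\operatorname{Re}\lambda\ge0}\sigma_{\min}(\Psi(\lambda))$.

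**Theorem 1 (Full state).** *If $A$ is dissipative and $F=I_n$, then*

$$
\kappa\le\gamma\le2\kappa .
$$

*No constant smaller than 2 is valid for all $n$, even for skew-symmetric $A$ and a single output.*

**Proof.** *Upper bound.* We may assume $\kappa<\infty$ and rescale so that $\kappa=1$. A path on $\mathbb R_-$ with $x(0)=0$ extends by zero to $\mathbb R$. Hence (3) and Lemma 2 give a symmetric $Q$ with

$$
A^{\mathsf T}Q+QA+Q^2+I\preceq C^{\mathsf T}C .
$$

This $Q$ may be indefinite. We turn it into a nonnegative, nonquadratic storage function:

$$
S(x)=\tfrac12\big(a+\sqrt{a^2+b^2}\,\big),\qquad a=x^{\mathsf T}Qx,\quad b=|x|^2 .
$$

The function $S$ is continuously differentiable and homogeneous of degree two in $x$. Along a path, put $w=\dot x-Ax$ and $e=|w|^2+|Cx|^2$. The inequality for $Q$ and dissipativity give

$$
\dot a\le e-b-|w-Qx|^2,\qquad \dot b\le2x^{\mathsf T}w .
$$

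We claim that $\dot S\le e-|x|^2/4$. This is clear where $x=0$, so by homogeneity we may assume $b=1$. Put $p=x^{\mathsf T}w$, so that $e\ge p^2$ and $|w-Qx|^2\ge(p-a)^2$. At $b=1$, the partial derivatives of $S$ satisfy

$$
0<S_a<1,\qquad S_b>0,\qquad aS_a+S_b=S,\qquad(1+a^2)S_a=S^2+\tfrac14 .
$$

Consequently,

$$
\begin{aligned}
\dot S&\le S_a\big(e-1-(p-a)^2\big)+2pS_b\\
&=S_a(e-p^2)+2pS-S^2-\tfrac14\\
&\le e-\tfrac14-(p-S)^2 ,
\end{aligned}
$$

which proves the claim. Integrating over $\mathbb R_-$ and using $S\ge0$ gives (5) with $g=2$. Lemma 2 then gives $\gamma\le2$.

*Sharpness.* Consider Example 1. For $|\theta|=1$, the matrix $\theta E_1-E_2$ has the same singular values as $D$, the least of which is $2\sin(\pi/2N)$. Since $\|R\|\le2$, equation (7) gives

$$
\kappa\le1/\sin(\pi/2N).\tag{8}
$$

Let $K$ be any observer, and regard $H=KO$ as an analytic function of $\theta$ in the unit disc. By (7), $H(\theta E_1-E_2)=\frac12(1-\theta)R$. Let $\mathsf P$ truncate power series to degrees less than $m$, and let $\|\cdot\|_2$ be the $\ell^2$ norm of the coefficients. Multiplication by $H$ is lower triangular and has norm $\|K\|_\infty$, and $R^2=D^{\mathsf T}D$. Hence every vector polynomial $\xi(\theta)$ satisfies

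$$
\tfrac12\|\mathsf P(1-\theta)D\xi\|_2\le\|K\|_\infty\,\|\mathsf P(\theta E_1-E_2)\xi\|_2.\tag{9}
$$

Fix a scalar polynomial $\phi\ne0$. Take $\xi_j=a_j\theta^{m-j}\phi$ for $1\le j\le m$, where $a_j=\cos(\pi j/2N)$. Note that $a_N=0$.

The first entry of $(\theta E_1-E_2)\xi$ is divisible by $\theta^m$, so $\mathsf P$ removes it. For $2\le j\le N$, the $j$th entry is $(a_j-a_{j-1})\theta^{N-j}\phi$. As $m\to\infty$, the right-hand side of (9) is therefore at most

$$
(1+o(1))\,\|K\|_\infty\,\frac{\pi}{2N}\sqrt{N/2}\;\|\phi\|_2 .
$$

For $\deg\phi+2<j\le m$, the $j$th entry of $(1-\theta)D\xi$ is $(1-\theta)(a_j-\theta a_{j-1})\theta^{m-j}\phi$, and $\mathsf P$ leaves it unchanged. Since $|a_j-a_{j-1}|\le\pi/2N$, the left-hand side of (9) is at least

$$
(1-o(1))\,\tfrac12\sqrt{N/2}\;\|(1-\theta)^2\phi\|_2 .
$$

The error terms do not depend on $K$. Together with (8), these estimates give

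$$
\liminf_{m\to\infty}\frac\gamma\kappa\ge\frac{\|(1-\theta)^2\phi\|_2}{2\|\phi\|_2}.
$$

The supremum of the right-hand side over $\phi$ is $\frac12\max_{|\theta|=1}|1-\theta|^2=2$. $\square$

**Historical Remark 1.** Lemma 2 is classical in substance: statement 1 is due to Willems (1971), and statement 2 is a form of the $H_\infty$ filtering theorem (Nagpal and Khargonekar, 1991). For conservative systems, Burq and Zworski (2004) and Miller (2005) derived dimension-free observability estimates from the full-state PBH inequality by cutting off in time. Wei (2021) used dissipativity to obtain a sharp form of the Gearhart–Prüss theorem. These works make a dimension-free bound plausible for $F=I_n$. Theorem 1 identifies its exact constant for observer gains.

## 4 PBH bound for target estimation

The storage function $S$ uses $|x|^2$, which the PBH inequality controls only when the whole state is the target. We now determine what is lost when it is not.

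**Theorem 2 (Targets).** *Let $A$ be dissipative. Then:*

1) *$\gamma\le\sqrt{n+1}\;\kappa$ for every $F$;*

2) *$\gamma\le c_0\sqrt{n-r+1}\;\kappa$ if $FF^{\mathsf T}=I_r$, where $c_0=2\cdot10^4$;*

3) *$\gamma\le17\,\zeta^{-1/2}\kappa$ for every $F$, if $A$ has damping ratio at least $\zeta>0$.*

The value of $c_0$ is crude; the content of statement 2 is its independence of the number of target states.

**Proof.** We may assume $\kappa<\infty$. By Lemma 2, it suffices to prove (5) with the stated constants. Replacing $A$ by $A-\varepsilon I$ preserves (2) and all the hypotheses, and the cost of a fixed path is continuous in $\varepsilon$. We may thus assume that $A$ is Hurwitz.

*Statement 1.* Apply Lemma 3 with $V=C^{\mathsf T}C$ and $\Pi_0=I$. It gives $V\preceq nQ^2$. Every path on $\mathbb R_-$ therefore extends to a path on $\mathbb R$ whose cost is at most $n+1$ times as large, and (3) implies (5).

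*Statement 2.* Rescale so that (2) holds with $\kappa=1$, and put $k=n-r$. We replace $C^{\mathsf T}C$ by a bounded weight $W$, and then show that the trace argument of Lemma 3 is needed on only $O(k)$ dimensions.

*Step 1: a bounded weight.* Define $W$ by

$$
\xi^{\mathsf T}W\xi=\min_{\eta\in H^1[0,1]}\ \big\{|\eta(0)-\xi|^2+\mathcal J(\eta;[0,1])\big\}.
$$

This problem is strictly convex and coercive. Its minimizer is linear in $\xi$, and the formula extends to complex $\xi$. Taking $\eta=0$ shows that $0\preceq W\preceq I$. Taking $\eta(t)=x(\tau+t)$ and integrating over $\tau\le-1$ shows that every path on $\mathbb R_-$ satisfies

$$
\mathcal J_W(x;(-\infty,-1])\le2\mathcal J(x;\mathbb R_-).\tag{10}
$$

We next show that $W$ inherits the PBH inequality. Fix $\omega\in\mathbb R$ and $\xi\in\mathbb C^n$, and put $M^2=|(i\omega I-A)\xi|^2+\xi^*W\xi$. Let $\eta$ be the minimizer for $\xi$, and set $f=\dot\eta-A\eta$ and $d=\eta-e^{i\omega t}\xi$. Then

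$$
\dot d=Ad+f-e^{i\omega t}(i\omega I-A)\xi .
$$

Since $e^{At}$ is a contraction, on $[0,1]$ we have

$$
|d(t)|\le|d(0)|+\|f\|+|(i\omega I-A)\xi|\le\sqrt3\,M .
$$

Let $\rho(t)=6t(1-t)$, so that $\int_0^1\rho=1$, $\int_0^1|\dot\rho|=3$ and $\int_0^1\rho^2=6/5$. The average $\bar\xi=\int_0^1\rho\,e^{-i\omega t}\eta\,dt$ satisfies $|\bar\xi-\xi|\le\sqrt3M$. Integration by parts, together with $\int_0^1\dot\rho=0$, gives

$$
\Psi(i\omega)\bar\xi=\int_0^1\dot\rho\,e^{-i\omega t}\begin{bmatrix}d\\0\end{bmatrix}dt+\int_0^1\rho\,e^{-i\omega t}\begin{bmatrix}f\\C\eta\end{bmatrix}dt .
$$

By (2) and $\|F\|=1$,

$$
|F\xi|\le|\Psi(i\omega)\bar\xi|+|\bar\xi-\xi|\le\big(4\sqrt3+\sqrt{6/5}\,\big)M\le9M .
$$

Plancherel's theorem now shows that every path on $\mathbb R$ satisfies

$$
\int_{\mathbb R}|Fx|^2dt\le81\,\mathcal J_W(x;\mathbb R).\tag{11}
$$

*Step 2: counting small eigenvalues.* Let $Q\succ0$ solve (4) with $V=W$, and put $T=300$. Let $q_1,\dots,q_\ell$ be the eigenvalues of $Q$ not exceeding $1/(4T)$, and let $\mathcal S$ be the corresponding spectral subspace. We claim that

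$$
\ell\le100k.\tag{12}
$$

Assume $\ell\ge1$. For a unit vector $\xi\in\mathcal S$, let $x_\xi(t)=e^{(A+Q)t}\xi$, $t\le0$. Here $w=Qx_\xi$. By (6), the function $x_\xi^{\mathsf T}Qx_\xi$ is increasing, it decays exponentially as $t\to-\infty$, and

$$
\mathcal J_W(x_\xi;\mathbb R_-)=\xi^{\mathsf T}Q\xi\le1/(4T).
$$

Variation of constants and contractivity give

$$
|x_\xi(t)|\le|x_\xi(\tau)|+\tfrac12,\qquad-T\le\tau\le t\le0.\tag{13}
$$

In particular, $|x_\xi|\ge\frac12$ on $[-T,0]$.

Let $Z$ be the $n\times\ell$ matrix of $\xi\mapsto x_\xi(-T)$ in an orthonormal eigenbasis of $\mathcal S$. Monotonicity gives $Z^{\mathsf T}QZ\preceq\operatorname{diag}(q_j)$. Since the $q_j$ are the $\ell$ smallest eigenvalues of $Q$, Cauchy interlacing gives

$$
\det(Z^{\mathsf T}QZ)\ge\det(Z^{\mathsf T}Z)\prod_jq_j .
$$

Hence $\det(Z^{\mathsf T}Z)\le1$. All singular values of $Z$ are at least $\frac12$, so at least half of them are at most 2. By (13), there is thus a subspace $\mathcal S'\subseteq\mathcal S$ of dimension $\ell'\ge\ell/2$ whose unit vectors satisfy

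$$
\tfrac12\le|x_\xi(t)|\le\tfrac52,\qquad-T\le t\le0 .
$$

Let $\chi(t)=\sin(\pi t/T)$ on $[-T,0]$ and $\chi=0$ elsewhere. Then $\int\chi^2=T/2$ and $\int\dot\chi^2=\pi^2/(2T)$. For a unit vector $\xi\in\mathcal S'$,

$$
\mathcal J_W(\chi x_\xi;\mathbb R)\le2\cdot\frac{25}4\cdot\frac{\pi^2}{2T}+\frac2{4T}\le\frac{63}T .
$$

By (11), $\int\chi^2|Fx_\xi|^2\le81\cdot63/T\le T/16$. On the other hand, $\int\chi^2|x_\xi|^2\ge T/8$. The orthogonal projector $\Pi=I-F^{\mathsf T}F$, which has rank $k$, therefore satisfies

$$
\int\chi^2|\Pi x_\xi|^2dt\ge T/16 .
$$

Sum this over an orthonormal basis of $\mathcal S'$. For each $t\in[-T,0]$, the map $\xi\mapsto\Pi x_\xi(t)$ on $\mathcal S'$ has rank at most $k$ and norm at most $5/2$. Its squared Frobenius norm is thus at most $25k/4$. It follows that $\ell'T/16\le25kT/8$, which proves (12).

*Step 3: extending a path.* Let $\Pi_0$ project onto $\mathcal S$. By Lemma 3, (12) and $W\preceq I$,

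$$
\|W^{1/2}Q^{-1}\|^2\le\|W^{1/2}Q^{-1}\Pi_0\|^2+\|W^{1/2}Q^{-1}(I-\Pi_0)\|^2\le100k+1200^2=:\mu .
$$

Thus $W\preceq\mu Q^2$. Let $x$ be a path on $\mathbb R_-$, and put $J=\mathcal J(x;\mathbb R_-)$. By (10) and Lemma 3 applied at time $-1$, there is a path $\tilde x$ on $\mathbb R$ that equals $x$ on $(-\infty,-1]$ and satisfies $\mathcal J_W(\tilde x;[-1,\infty))\le2\mu J$. By (11),

$$
\|F\tilde x\|^2\le162(1+\mu)J .
$$

On $[-1,0]$, variation of constants gives

$$
|x-\tilde x|\le\sqrt J+\sqrt{2\mu J}\le\sqrt{3(1+\mu)J}.
$$

Therefore

$$
\|Fx\|_{L^2(\mathbb R_-)}\le15\sqrt{(1+\mu)J}\le15\cdot1201\sqrt{(k+1)J},
$$

which implies (5) with $g=c_0\sqrt{k+1}$.

*Statement 3.* Let $x$ be a path on $\mathbb R_-$. For $t\ge0$, put $p(t)=x(-t)$ and $f(t)=(\dot x-Ax)(-t)$. Then

$$
\dot p=-Ap-f,\qquad p(t)=\int_t^\infty e^{A(\tau-t)}f(\tau)\,d\tau .
$$

We continue $x$ by $\tilde x=\mathcal Hp$, where $(\mathcal Hp)(t)=t^{-1}\int_0^tp$. Hardy's inequality states that $\|\mathcal H\|\le2$ on $L^2(\mathbb R_+)$.

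We first estimate

$$
h(t):=\frac{p(t)-p(0)}t=\frac{I-e^{At}}t\,p(t)-\frac1t\int_0^te^{A\tau}f(\tau)\,d\tau.\tag{14}
$$

The last term has $L^2$ norm at most $2\|f\|$. The first term is $\mathcal T(A)f$, where $\mathcal T(a)$, for $\operatorname{Re}a<0$, is the integral operator on $L^2(\mathbb R_+)$ with kernel

$$
t^{-1}(1-e^{at})\,e^{a(\tau-t)}\,\mathbf 1_{\tau>t}.
$$

The map $\mathcal T$ is holomorphic with values in the Hilbert–Schmidt operators. Since $|1-e^{at}|\le\min\{|a|t,2\}$, its squared Hilbert–Schmidt norm is at most $2|a|/|\operatorname{Re}a|$. This is at most $2/\zeta$ on the numerical range $\Omega$ of $A$. After the shift by $\varepsilon$, the set $\Omega$ is a compact subset of the open left half-plane.

Crouzeix and Palencia (2017) proved that, for matrices $P_j$ of any common size,

$$
\Big\|\sum_jP_j\otimes A^j\Big\|\le(1+\sqrt2)\max_{a\in\Omega}\Big\|\sum_jP_ja^j\Big\| .
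$$

This inequality applies to $\mathcal T$: compress to finite-dimensional subspaces, and use Taylor polynomials on a disc in the left half-plane that contains $\Omega$. Hence $\|\mathcal T(A)\|\le(2+\sqrt2)\zeta^{-1/2}$, and (14) gives

$$
\|h\|\le(4+\sqrt2)\,\zeta^{-1/2}\|f\| .
$$

Direct computation gives

$$
A\tilde x=-h-\mathcal Hf,\qquad\dot{\tilde x}(t)=h(t)-\int_0^1\tau\,h(\tau t)\,d\tau .
$$

By Minkowski's inequality, the last integral has $L^2$ norm at most $\frac23\|h\|$. Thus $\tilde x$ is a path on $\mathbb R_+$ with $\tilde x(0)=x(0)$, and

$$
\|\dot{\tilde x}-A\tilde x\|\le\tfrac83\|h\|+2\|f\|\le16.5\,\zeta^{-1/2}\|f\|,\qquad\|C\tilde x\|\le2\|Cp\| .
$$

The extended path has cost at most $(1+16.5^2/\zeta)\,\mathcal J(x;\mathbb R_-)\le17^2\zeta^{-1}\mathcal J(x;\mathbb R_-)$. Inequality (3) now gives (5). $\square$

We next show that each of these growth rates is attained.

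**Theorem 3 (Worst-case ratio).**

1) *For every $n$, there is a system with skew-symmetric $A$, one output and one target such that $\kappa<\infty$ and $\gamma\ge\frac12\sqrt{n+1}\;\kappa$.*

2) *Let $1\le r\le n$ and $0\le\zeta\le1$. Let $\Gamma(n,r,\zeta)$ be the supremum of $\gamma/\kappa$ over all functionally detectable triples with $n$ states, $FF^{\mathsf T}=I_r$, and damping ratio at least $\zeta$. Then, with $1/0=\infty$,*

$$
\frac1{14}\sqrt{\min\{n-r+1,\,1/\zeta\}}\ \le\ \Gamma(n,r,\zeta)\ \le\ c_0\sqrt{\min\{n-r+1,\,1/\zeta\}} .
$$

**Proof.** *Statement 1.* Take Example 1 with $F=e_1^{\mathsf T}R^{-1}$. By (7), the equation $K\Psi=F$ is equivalent to the following equations for the entries of $H=KO$:

$$
(s-1)H_1-(s+1)H_2=1,\qquad H_{j+1}=\theta H_j\quad(2\le j\le m).\tag{15}
$$

On the imaginary axis, $|H|^2=|H_1|^2+m|H_2|^2$.

At a single point $s=i\omega$, we may solve (15) with $(s-1)H_1=m/(m+1)$ and $(s+1)H_2=-1/(m+1)$. Since $|i\omega\pm1|\ge1$, this solution has $|H|^2\le m/(m+1)$. Hence $\kappa^2\le m/(m+1)$.

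An observer, in contrast, must satisfy (15) at $s=1$, which forces $H_2(1)=-\frac12$. By the maximum principle, $\|K\|_\infty\ge\sqrt m/2$. Thus $\gamma/\kappa\ge\sqrt{m+1}/2$, and we take $m=n$.

*Statement 2.* The upper bound follows from Theorem 2. For the lower bound, we add damping to the preceding example. Put

$$
\Delta=\frac1{4m}(A^{\mathsf T}A)^{1/2},\qquad A'=A-\Delta .
$$

The matrix $A'$ is normal, with eigenvalues of the form $i\omega-|\omega|/(4m)$. Its damping ratio is therefore at least $1/(5m)$.

The last $m$ rows of $\theta E_1-E_2$ form the matrix $\theta\Sigma-I$, where $\Sigma$ is a nilpotent shift. By (7), the stable matrix

$$
K_0=(s+1)^{-1}(\theta\Sigma-I)^{-1}[\,0\ \ I_m\,]\,O^{\mathsf T}
$$

satisfies $K_0\Psi=R^{-1}$ and $\|K_0\|_\infty\le m$. Also, $\|\Delta R\|=\|AR\|/(4m)\le\|G\|/(4m)\le1/(2m)$. The PBH matrix of $(C,A')$ is therefore

$$
\Psi'=(I+\Phi)\Psi,\qquad\Phi=\begin{bmatrix}\Delta RK_0\\0\end{bmatrix},\qquad\|\Phi\|_\infty\le\tfrac12 .
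$$

Write $\kappa'$ and $\gamma'$ for the constants of $(C,A';F)$. The last identity gives $\kappa'\le2\kappa$. If $K'$ is an observer for the damped triple, then $K'(I+\Phi)$ is an observer for the undamped one, so $\gamma\le\frac32\gamma'$. Hence

$$
\gamma'/\kappa'\ge\sqrt{m+1}/6 .
$$

Choose $m=\min\{n-r+1,\lfloor1/(5\zeta)\rfloor\}$. If $m=0$, then $1/\zeta<5$ and the claimed bound follows from $\gamma\ge\kappa$.

Otherwise, normalize the row $F$ to unit length, which does not change the ratio. Adjoin $n-m$ decoupled, unmeasured states with state matrix $-\beta I$, and select $r-1$ of them as additional targets. For large $\beta$, the PBH constant is unchanged. The optimal gain cannot decrease, because an observer for the enlarged system restricts to one for the original block. Finally, $m+1\ge\frac15\min\{n-r+1,1/\zeta\}$ and $6\sqrt5<14$. $\square$

**Historical Remark 2.** The comparison of future and past costs in Lemma 3 is the quantity behind the coprime-factor stability margin of Glover and McFarlane (1989). Ratios of causal to noncausal performance for a given plant are studied in competitive control (Goel and Hassibi, 2021; Sabag et al., 2022), with a different performance criterion. The extension by a Hardy average is borrowed from the trace method of interpolation theory.

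The contrast between Theorems 1 and 3 parallels a familiar one in function theory. The equation $K\Psi=I$ is a corona problem, whereas $K\Psi=F$ is an ideal membership problem, for which a pointwise inequality need not suffice (Rao, 1967). The next example adapts Rao's idea to show that stability cannot replace dissipativity.

**Example 2.** For $0<\varepsilon\le1$, let

$$
A=\begin{bmatrix}a_1&\varepsilon^2&0\\a_2&1&1\\a_3&0&1\end{bmatrix},\qquad C=\begin{bmatrix}c&0&0\end{bmatrix},\qquad F=\begin{bmatrix}0&0&1\end{bmatrix}.
$$

The pair $(e_1^{\mathsf T},A)$ is observable, so the $a_j$ can be chosen to make $A$ Hurwitz. Take $c=2+|a_1|+|a_2|+|a_3|$, and write $p=\Psi(\lambda)x$.

If $|\lambda-1|\ge\varepsilon$, the third row gives $\varepsilon|x_3|\le|p_3|+|p_4|$. Otherwise, the second and then the first row give

$$
\varepsilon|x_3|\le|p_2|+|a_2x_1|+\varepsilon^2|x_2|\le|p_1|+|p_2|+|p_4| .
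$$

Hence $\kappa\le\sqrt3/\varepsilon$.

The entries of an observer satisfy $\varepsilon^2K_1=(s-1)K_2$ and $K_2=(s-1)K_3-1$. Thus $\frac{dK_1}{ds}(1)=-\varepsilon^{-2}$, and Cauchy's estimate on the disc $|s-1|<1$ gives $\gamma\ge\varepsilon^{-2}$. Therefore $\gamma/\kappa\ge1/(\sqrt3\,\varepsilon)$, which is unbounded as $\varepsilon\to0$. $\triangle$

## 5 Duality

Montanari et al. (2025) show that the duality between functional observability and output controllability is an equivalence only under an additional orthogonality condition. The gain $\gamma$ has a different dual, namely the rejection of disturbances that enter along $F^{\mathsf T}$. Consider

$$
\dot x=Ax+Bu+F^{\mathsf T}d .
$$

Let $\gamma_{\rm fb}$ be the infimum, over stabilizing static state feedbacks, of the $H_\infty$ norm from $d$ to $(x,u)$.

**Proposition 1 (Disturbance rejection).** *Let $A$ be dissipative and $(A,B)$ stabilizable, and let $\kappa$ be the PBH constant of $(B^{\mathsf T},A^{\mathsf T};F)$. Then $\gamma_{\rm fb}\ge\kappa$, and the three bounds of Theorem 2 hold for $\gamma_{\rm fb}$ under their respective hypotheses. If $F=I_n$, then*

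$$
\frac1\delta\le\gamma_{\rm fb}\le\frac2\delta,\qquad\delta=\min_{\operatorname{Re}\lambda\ge0}\sigma_{\min}\big([\,\lambda I-A\ \ B\,]\big),
$$

*and 2 is the best constant valid for all $n$.*

**Proof.** Under the feedback $u=-L^{\mathsf T}x$, the transfer matrix from $d$ to $(x,-u)$ is the transpose of

$$
F(sI-A^{\mathsf T}+LB^{\mathsf T})^{-1}[I\ \ L].
$$

This is an observer for $(B^{\mathsf T},A^{\mathsf T};F)$, so $\gamma_{\rm fb}\ge\gamma\ge\kappa$. The matrix $A^{\mathsf T}$ has the same numerical range as $A$. The upper bounds in Theorems 1 and 2 were proved through (5), and Lemma 2 realizes them with observers of the form above. Sharpness follows by transposing Example 1, which is detectable by (8). $\square$

By the argument of Eising (1984), $\delta$ is the distance from $(A,B)$ to the complex unstabilizable pairs. For symmetric Hurwitz $A$, the formula of Lidström and Rantzer (2015) reads $\gamma_{\rm fb}=1/\delta$. Proposition 1 extends it to all dissipative matrices at the least possible uniform cost.

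## 6 Conclusion

For dissipative systems, the constant in the PBH test predicts the noise gain of the best observer. The prediction is accurate within a factor of 2 for the full state. It is accurate within a factor of order $\zeta^{-1/2}$, for any target and any dimension, when the damping ratio is at least $\zeta>0$. Choosing sensors to minimize $\kappa$ therefore also minimizes $\gamma$ up to these factors.

The generalized test behaves differently from the classical one in large, lightly damped systems with many states outside the target. There it can underestimate the optimal gain by a factor of order $\sqrt{n-r+1}$, and for orthonormal targets by no more. We have determined the exact dimension-free constant only for the full state. For a single target without damping, the worst-case ratio lies between $\frac12\sqrt{n+1}$ and $\sqrt{n+1}$, and its exact value remains open.

## References

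- Bergeling, C., Pates, R., and Rantzer, A. (2021). H-infinity optimal control for systems with a bottleneck frequency. *IEEE Trans. Automat. Control* 66, 2732–2738.
- Burq, N., and Zworski, M. (2004). Geometric control in the presence of a black box. *J. Amer. Math. Soc.* 17, 443–471.
- Crouzeix, M., and Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38, 649–655.
- Darouach, M., and Fernando, T. (2023). Functional detectability and asymptotic functional observer design. *IEEE Trans. Automat. Control* 68, 975–990.
- Eising, R. (1984). Between controllable and uncontrollable. *Systems Control Lett.* 4, 263–264.
- Fernando, T. (2026). Unified eigenvalue–eigenspace criteria for functional properties of linear systems and a generalized separation principle. arXiv:2602.14909.
- Fernando, T., Trinh, H., and Jennings, L. (2010). Functional observability and the design of minimum order linear functional observers. *IEEE Trans. Automat. Control* 55, 1268–1273.
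- Glover, K., and McFarlane, D. (1989). Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty. *IEEE Trans. Automat. Control* 34, 821–830.
- Goel, G., and Hassibi, B. (2021). Competitive control. arXiv:2107.13657.
- Jennings, L., Fernando, T., and Trinh, H. (2011). Existence conditions for functional observability from an eigenspace perspective. *IEEE Trans. Automat. Control* 56, 2957–2961.
- Lidström, C., and Rantzer, A. (2015). Optimal distributed $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix. arXiv:1510.00070.
- Miller, L. (2005). Controllability cost of conservative systems: resolvent condition and transmutation. *J. Funct. Anal.* 218, 425–444.
- Montanari, A. N., Duan, C., and Motter, A. E. (2025). On the Popov-Belevitch-Hautus tests for functional observability and output controllability. *Automatica* 174, 112122.
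- Nagpal, K. M., and Khargonekar, P. P. (1991). Filtering and smoothing in an $H^\infty$ setting. *IEEE Trans. Automat. Control* 36, 152–166.
- Rao, K. V. R. (1967). On a generalized corona problem. *J. Analyse Math.* 18, 277–278.
- Sabag, O., Lale, S., and Hassibi, B. (2022). Optimal competitive-ratio control. arXiv:2206.01782.
- Wei, D. (2021). Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.* 64, 507–518.
- Willems, J. C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control* 16, 621–634.
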